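# Radicalizing Extremists Form a Regular Polygon

Claude

*Autonomous unpublished manuscript*

**(a fourth-root law for two-dimensional opinion dynamics)**

### Abstract

We consider a society of $N\ge3$ agents whose opinions are points in the plane. As in the model of Rabinovich and Bruckstein, only the "extremists", the vertices of the convex hull, change their minds. Each jumps one unit along the bisector of its angle, outward with probability $\varepsilon$ and inward otherwise. We ask what happens when radicalization is the likelier choice, $1/2<\varepsilon<1$.

For almost every initial constellation we prove that, with probability one, some number $K\ge3$ of agents run away and all the others come to rest. After rescaling, the runaways converge to a regular $K$-gon. The erratic jumps keep $K$ small: if the initial diameter is $d$, then $\mathbb EK\le C(d+\log N)^{1/4}$, where $C$ depends only on $\varepsilon$. This bound is sharp. For $N$ independent uniform opinions in a disc of radius $R$, with $1\le R\le N$, the number of runaways has order $(R+\log N)^{1/4}$.

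## 1 Introduction

In the classical models of opinion formation, agents approach each other by averaging. The weights are fixed in (DeGroot 1974), and depend on the distances between opinions in (Hegselmann and Krause 2002).

Rabinovich and Bruckstein (2018) found that consensus can also be produced by the extremists alone. In their model only the leftmost and rightmost agents on a line move. They make unit jumps, away from the group with probability $\varepsilon$ and toward it otherwise. For $\varepsilon<1/2$ the other agents gather into a unit interval in finite expected time. The paper ends by proposing a planar version, in which the vertices of the convex hull jump along their angle bisectors, and shows simulations in which this society gathers too.

What becomes of a society whose extremists prefer to radicalize? On the line there is little to ask, since there are only two extremists. In the plane every agent may be an extremist, and an extremist can lose that status by being outflanked. One may therefore ask how many agents escape, and in which directions. To our knowledge these questions have not been considered.

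The closest earlier work concerns deterministic polygons with a fixed set of vertices. Shamaev (2013) studied a discrete flow that moves vertices outward along their bisectors, and proved convergence of the angles for strictly convex initial polygons. Smith, Broucke, and Francis (2007) noted that the inward bisectors give the fastest decrease of the perimeter, and that in simulations the polygon may then collapse to a line. Glickenstein and Liang (2016) proved stability of regular polygons with at least five vertices under related flows. We claim no novelty for the deterministic polygon calculus used below. In population genetics, Hallatschek and Nelson (2010) described a mechanism similar to ours: noise eliminates competing sectors on a circular front, until the expansion of the front protects the survivors.

We show that for $1/2<\varepsilon<1$, and almost every initial constellation, the escaping agents arrange themselves as a regular polygon. Most of our work goes into counting its vertices. We prove an upper bound for all such constellations, and a matching lower bound for uniform samples from a disc whose radius is between $1$ and $N$.

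Section 2 defines the model and lists the results. Section 3 collects basic facts about the growth of the hull. Section 4 identifies the limiting shape and then proves the two bounds. Section 5 mentions some remaining questions.

## 2 Model Description

Agents $p_1,\dots,p_N$, with $N\ge3$, are located at $x_1(t),\dots,x_N(t)\in\mathbb R^2$ at times $t=0,1,2,\dots$. Let $H_t$ be their convex hull, $d_t$ its diameter, and $h_t(u)=\max_i\langle x_i(t),u\rangle$ its support function. An agent at a vertex of $H_t$ is an *extremist*. For an extremist $p_i$, let $\alpha_i(t)\in(0,\pi)$ be the exterior angle of $H_t$ at $x_i(t)$, and let $n_i(t)$ be the outward unit bisector. For the other agents put $\alpha_i=0$ and $n_i=0$.

> **Agent decision rule.**
>
> 1. At time $t$, agent $p_i$ tosses an independent coin $\xi_i(t)$, equal to $+1$ with probability $\varepsilon$ and to $-1$ otherwise.
> 2. If $p_i$ is not an extremist, it stays put.
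> 3. If $p_i$ is an extremist, then $x_i(t+1)=x_i(t)+\xi_i(t)\,n_i(t)$.

We assume that the initial constellation is *generic*: whatever the coins, no three agents are ever collinear. Section 4.4 shows that Lebesgue-almost every constellation is generic.

Consider first $\varepsilon=1$. An extremist that jumps outward is again an extremist, because it remains the unique agent farthest in the direction of its jump. The hull only grows, so the set of extremists never changes. The number of runaways is then the initial number of vertices. This can be $N$, and for a uniform sample from a disc its mean has order $N^{1/3}$ (Rényi and Sulanke 1963).

From now on we fix
$$\tfrac12<\varepsilon<1,\qquad v=2\varepsilon-1 .$$
The letters $c,C$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. We shall prove the following.

1. Almost surely, the same $K\ge3$ agents are eventually the extremists. Their positions, divided by $vt$, converge to a regular $K$-gon inscribed in the unit circle (Theorem 1).
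2. For every generic constellation, $\mathbb EK\le C(d_0+\log N)^{1/4}$ (Theorem 2).
3. For a uniform sample from a disc of radius $R$, with $1\le R\le N$, the order of $K$ is exactly $(R+\log N)^{1/4}$, in mean and in probability (Theorem 3).

The exponent has a simple heuristic explanation. If $K$ agents are equally spaced on a circle of radius $r$, each protrudes by about $r/K^2$ beyond the chord joining its neighbors. While the radius doubles, each accumulates a random error of about $\sqrt r$. These balance at $K=r^{1/4}$. The logarithm appears because, in a large society, many agents jump outward about $\log N$ times in a row, and so enlarge the circle before this competition begins.

## 3 Some Basic Facts About the Hull

We write $B(x,r)$ for a closed disc, $B(r)=B(0,r)$, and $\mathbb E_t$ for expectation given the history up to time $t$. We often use Azuma's inequality: a martingale with $t$ increments bounded by $b$ deviates by $\lambda$ with probability at most $2e^{-\lambda^2/(2tb^2)}$.

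### 3.1 The effect of one jump

Let $p_i$ be an extremist, $u$ an outward unit normal of $H_t$ at $x_i$, and $y\in H_t$. Then
$$\langle n_i,u\rangle\ge\cos\frac{\alpha_i}2,\qquad \langle n_i,x_i-y\rangle\ge|x_i-y|\sin\frac{\alpha_i}2. \tag{1}$$
Projecting on the line through two agents gives
$$|x_i(t+1)-x_j(t+1)|\ge|x_i(t)-x_j(t)|+\mu_i\xi_i+\mu_j\xi_j, \tag{2}$$
where $\mu_i\in[\sin(\alpha_i/2),1]$ and $\mu_j\in[\sin(\alpha_j/2),1]$ are known at time $t$. Also, $h_t(u)$ changes by at most $1$ per step for every unit vector $u$.

### 3.2 The hull becomes thick

**Lemma 1.** *There is $\kappa=\kappa(\varepsilon)\in(0,1/12]$ such that, for $t\ge d_0$, the hull $H_t$ contains a disc of radius $3\kappa t$ with probability at least $1-Ce^{-ct}$.*

*Proof.* At an endpoint of a diameter of $H_s$, the angle of $H_s$ contains the diameter and lies on one side of the perpendicular to it. So the bisector is within $\pi/4$ of the diameter. Hence $d_{s+1}-d_s$ dominates a bounded variable with conditional mean at least $\sqrt2\,v$. By Azuma's inequality, $d_s\ge vs$ for all $s\in[t/2,t]$, except with probability $Ce^{-ct}$. We always have $d_s\le3t$ for $s\le t$.

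Let $A_s$ be the largest area of a triangle in $H_s$. It is attained by three extremists, say $x_1,x_2,x_3$. Let $l_i$ be the length of the side opposite $x_i$, and let $u_i$ be the unit normal to that side pointing toward $x_i$. By maximality, $u_i$ is an outward normal of $H_s$ at $x_i$. Thus $H_s$ lies in the triangle whose side midpoints are the $x_i$, and the longest side, say $l_1$, is at least $d_s/2$. The interior angle of $H_s$ at $x_1$ is at least $\pi/3$, so $\langle n_1,u_1\rangle\ge1/2$.

Expanding the area gives
$$A_{s+1}-A_s\ge\tfrac12\sum_{i=1}^3\xi_il_i\langle n_i,u_i\rangle-\tfrac32 .$$
The first term on the right is bounded by $5t$ and has conditional mean at least $vd_s/8$. By Azuma's inequality again, $A_t\ge ct^2$ except with probability $Ce^{-ct}$. A triangle with this area and perimeter at most $9t$ has inradius at least $ct$. ∎

Call $H_t$ *thick* if it contains a disc of radius $\kappa d_t$. The event of Lemma 1 implies thickness, so almost surely all but finitely many hulls are thick. At every vertex of a thick hull, $\cos(\alpha_i/2)\ge\kappa$.

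### 3.3 A thick hull buries its points

**Lemma 2.**

(a) *If $x\in H_0$, then $\mathbb P(H_0,\dots,H_{t-1}\text{ are thick and }x\notin\operatorname{int}H_t)\le Ce^{-ct}$.*

(b) *For every $r_0$ there is $J=J(r_0,\varepsilon)$ with the following property. If $H_t$ is thick and contains $B(x,r)$, where $0\le r\le r_0$, then there are at most $J$ extremists whose outward jumps guarantee $H_{t+1}\supset B(x,r+\kappa/2)$.*

(c) *If $x\in\operatorname{int}H_0$, then with probability at least $c$ it is interior at all times before the first time the hull is not thick.*

*Proof.* (a) Put $r=v\kappa t/4$, fix $y$ with $|y-x|=r$, and let $\rho_s=\operatorname{dist}(y,H_s)$. If $\rho_s>0$, the nearest point $z\in H_s$ is a convex combination of at most two extremists, at which $u=(y-z)/\rho_s$ is an outward normal. Let $\Delta$ be the same combination of their jumps. Then
$$\rho_{s+1}\le|\rho_su-\Delta|\le\rho_s-\langle u,\Delta\rangle+\frac1{2\rho_s}.$$
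So $\rho_s$ has drift at most $-v\kappa/2$ when $H_s$ is thick and $\rho_s\ge1/(v\kappa)$.

Suppose the hulls are thick and $\rho_t\ge r/2$. Recall that $\rho_0\le r$, and consider the last time, if any, at which $\rho_s<1/(v\kappa)$. We see that the martingale part of $\rho$ gains at least $r/2-C$ over some interval ending at $t$. This has probability at most $Ce^{-ct}$.

Apply this to the four points $x\pm(r,0)$ and $x\pm(0,r)$. If all four are within $r/2$ of $H_t$, then $h_t(u)-\langle x,u\rangle\ge r/\sqrt2-r/2>0$ for every unit $u$.

(b) By (1), the hull of the points $x_i+n_i$, taken over the extremists, contains $B(x,r+\kappa)$. This disc contains a regular polygon with a bounded number of vertices, which in turn contains $B(x,r+\kappa/2)$. By Carathéodory's theorem, each vertex of that polygon lies in the hull of three of the points $x_i+n_i$.

(c) Choose $r_0$ so that the bounds in (a), summed over $t\ge r_0$, total at most $1/2$. By (b), with probability at least $c$, the point $x$ stays interior until the hull contains $B(x,r_0)$ or ceases to be thick. In the first case at least $r_0$ further steps are needed to expose $x$. Now apply (a). ∎

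### 3.4 Retirements

Let $\zeta$ be any stopping time such that $H_t$ is thick for all $t<\zeta$. An agent is *active* at time $t$ if it is an extremist and $t<\zeta$. It *retires* at time $t$ if it is active at $t-1$ but not at $t$. We use the following notation.

- $k_t$ is the number of active agents.
- $a(t)$ is the expected number of agents that are active at some time $\ge t$. It is nonincreasing, and $\mathbb Ek_t\le a(t)$.
- $N_*\ge3$ bounds the size of a fixed set containing every agent that can be active. One may always take $N_*=N$.

By Lemma 2(c), each retirement is the agent's last with conditional probability at least $c$. Therefore
$$\mathbb E\,\#\{\text{retirements after time }t\}\le C\,a(t). \tag{3}$$
Next, classify the agents by their last active time $s\le t$, if there is one, and apply Lemma 2(a) to their resting places. This gives a constant $c_0>0$ such that
$$a(t)\le CN_*e^{-c_0t}+C\sum_{s=0}^te^{-c_0(t-s)}\,\mathbb Ek_s. \tag{4}$$

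## 4 Analysis of the Radicalization Process

### 4.1 The limiting shape

In the next statement we identify $\mathbb R^2$ with $\mathbb C$.

**Theorem 1.** *Let $1/2<\varepsilon<1$ and let the initial constellation be generic. Almost surely, the set of extremists is eventually constant, of some size $K\ge3$. Moreover, there are an angle $\Theta$ and a numbering of these agents such that*
$$x_j(t)=vt\,e^{\mathrm i(\Theta+2\pi j/K)}+O(t^{1-\gamma}),\qquad j=1,\dots,K,$$
*for every $0<\gamma<\min\{1/2,\sin^2(\pi/K)\}$. The implied constant is random.*

*Proof.* **Step 1: the extremists stabilize.** Restart the process at a fixed time, and let $\zeta$ be the first time from then on at which the hull is not thick. By (3) there are finitely many retirements. Almost surely $\zeta=\infty$ for some restarting time. Hence the set of extremists is eventually a constant set $V$, and $K=|V|\ge3$ by genericity.

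**Step 2: scaling limits are nondegenerate.** Almost surely, the martingale parts of the $x_i$, and of the summed increments $\mu_i\xi_i+\mu_j\xi_j$ in (2), are $O(t^{1/2+\eta})$ for every $\eta>0$. Fix such an outcome, on which the event of Lemma 1 also holds for all large $t$.

By the Arzelà–Ascoli theorem, every sequence $T\to\infty$ has a subsequence along which $x_i(\lfloor sT\rfloor)/T$ converges locally uniformly to some $X_i(s)$, for each $i\in V$. We have $X_i(0)=0$. For $s>0$, the polygon $Q(s)=\operatorname{conv}\{X_i(s)\}$ has nonempty interior, and every $X_i(s)$ lies on its boundary. We claim that the $X_i(s)$ are $K$ distinct vertices.

Let $I$ be the set of agents at a vertex of $Q(s)$ with exterior angle $\alpha$, and suppose $|I|\ge2$. For large $T$ and $t/T$ near $s$, the normal cones of these agents in $H_t$ cover the middle half of the normal cone of that vertex. So one of them has $\alpha_i(t)\ge\alpha/(2K)$. By (2), the function $\sum_{i,j\in I}|X_i-X_j|$ is strictly increasing near $s$. This is impossible, since it is nonnegative and vanishes at $s$.

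Suppose next that $X_j(s)$ lies in the relative interior of an edge $[X_i(s),X_k(s)]$ with outward normal $u$. As $T\to\infty$ and $t/T\to s$, we have $n_j(t)\to u$. Each endpoint carries only one agent, so $n_i(t)$ and $n_k(t)$ tend to the corresponding bisectors of $Q(s)$. Thus at time $s$ the point $X_j$ has velocity $vu$, while the velocities of both endpoints have $u$-component less than $v$. Slightly before time $s$, the point $X_j$ was therefore interior to $Q$. This contradiction proves the claim.

**Step 3: scaling limits are regular.** Bisectors depend continuously on a strictly convex $K$-gon. So for $s>0$ each $X_j$ moves along its bisector with speed $v$.

Number the vertices counterclockwise. Let $l_j$ be the length of the edge from $X_j$ to $X_{j+1}$, and let $\varphi_j$ be the argument of its outward normal. Then $\alpha_j=\varphi_j-\varphi_{j-1}$. Put $b_j=\cos(\alpha_j/2)$. Resolving the velocities along and across the edge gives
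$$l_j'=v\Big(\sin\frac{\alpha_j}2+\sin\frac{\alpha_{j+1}}2\Big),\qquad \varphi_j'=v\,\frac{b_j-b_{j+1}}{l_j}. \tag{5}$$
In particular $l_j\le2vs$. The quantity $W=\sum_j2\sin(\alpha_j/2)$ satisfies
$$W'=\sum_jb_j(\varphi_j'-\varphi_{j-1}')=v\sum_j\frac{(b_j-b_{j+1})^2}{l_j}\ge\frac1{2s}\sum_j(b_j-b_{j+1})^2 .$$
Since $W$ is bounded and $\int_0^1ds/s=\infty$, all the angles tend to $2\pi/K$ along some sequence $s\to0$. Hence $W(0+)=2K\sin(\pi/K)$. By strict concavity this is the largest possible value of $W$, and only equal angles attain it. As $W$ is nondecreasing, the angles are always equal. By (5), $Q(s)$ is regular, with side $2vs\sin(\pi/K)$.

This holds for every subsequential limit. So the angles and edges of $H_t$ itself satisfy
$$\alpha_j(t)\to2\pi/K,\qquad l_j(t)/t\to2v\sin(\pi/K), \tag{6}$$
and the cyclic order of the extremists is eventually fixed.

**Step 4: the polygon stops turning.** Fix an ordered set $V$, an exponent $\gamma$ as in the statement, a small tolerance, and a large starting time. Stop the process when the ordered set of extremists differs from $V$, or when a quantity in (6) differs from its limit by more than the tolerance. Countably many choices cover almost every outcome, so it suffices to work on the event that we never stop.

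Before stopping,
$$\varphi_j(t+1)-\varphi_j(t)=\frac{\xi_jb_j-\xi_{j+1}b_{j+1}}{l_j}+O(t^{-2}). \tag{7}$$
Let $U_t=\sum_j(\alpha_j-2\pi/K)^2$, computed for the polygon formed by $V$. Then
$$\mathbb E_tU_{t+1}-U_t=2v\sum_j\frac{(\alpha_j-\alpha_{j+1})(b_j-b_{j+1})}{l_j}+O(t^{-2}).$$
Up to a factor that tends to $1$ as the tolerance tends to $0$, the first term on the right is $-\frac1{2t}\sum_j(\alpha_j-\alpha_{j+1})^2$. The spectral gap of the $K$-cycle gives $\sum_j(\alpha_j-\alpha_{j+1})^2\ge4\sin^2(\pi/K)\,U_t$. Thus
$$\mathbb E_tU_{t+1}\le(1-2\gamma/t)U_t+O(t^{-2}).$$
Since $\gamma<1/2$, the stopped process $t^{2\gamma}U_t+C'\sum_{s\ge t}s^{2\gamma-2}$ is a nonnegative supermartingale for a suitable $C'$. Hence $U_t=O(t^{-2\gamma})$.

The drift in (7) is now $O(t^{-1-\gamma})$, and the martingale increments are $O(1/t)$. So each $\varphi_j(t)$ converges with error $O(t^{-\gamma})$. It follows that $n_j(t)=e^{\mathrm i(\Theta+2\pi j/K)}+O(t^{-\gamma})$, and summing the jumps completes the proof. ∎

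### 4.2 An upper bound on the number of runaways

We use the notation of Section 3.4. Lemma 3 shows that crowded extremists soon retire. Lemma 4 extends this to any large collection of extremists, by following the height of an agent above a short chord. Lemma 5 then bounds $a(t)$.

**Lemma 3.** *For every $M$ there are integers $m,n_*$ and a number $p>0$, depending only on $M$ and $\varepsilon$, with the following property. If $n_*$ active agents lie within distance $M$ of a point $x\in H_t$, then with conditional probability at least $p$ one of them retires during $(t,t+m]$.*

*Proof.* Choose $m$ with $\kappa m/2>\sqrt{M^2+m}$. Take $J$ from Lemma 2(b) with $r_0=\kappa m/2$, and let $n_*=mJ+1$.

At each of the next $m$ steps before $\zeta$, prescribe outward jumps for the agents selected by Lemma 2(b). Prescribe inward jumps for the unselected members of our group. The prescriptions are all met with probability at least $(1-\varepsilon)^{m(J+n_*)}$.

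Suppose they are met and no member retires. Then $H_{t+m}\supset B(x,\kappa m/2)$, and $x$ belongs to all the intermediate hulls. Some member $p_i$ is never selected. By (1), each of its inward jumps increases $|x_i-x|^2$ by at most $1$. So it ends in the interior of $H_{t+m}$, a contradiction. ∎

**Lemma 4.** *There is an integer $\tau_0=\tau_0(\varepsilon)$ such that, if $d_t\le2L$ and $\tau$ is an integer with $\tau_0\le\tau\le L$, then*
$$\mathbb E_t\,\#\{\text{retirements during }(t,t+\tau]\}\ge c\,k_t-CL^{1/2}\tau^{-1/4}.$$

*Proof.* We shall choose a large constant $M$, then a small constant $\beta_0$, and then $\tau_0\ge m$, where $m,n_*$ come from Lemma 3. Put
$$\beta=\beta_0\tau^{1/4}L^{-1/2},\qquad\text{so that}\qquad\beta\le\beta_0,\quad L\beta^4\le\beta_0^4,\quad L\beta^2=\beta_0^2\sqrt\tau .$$

Let $S$ be a maximal set of active agents whose mutual distances at time $t$ are at least $M$. If $|S|\le k_t/(2n_*)$, we can form at least $k_t/n_*-|S|\ge k_t/(2n_*)$ disjoint groups to which Lemma 3 applies, and we are done. Otherwise, split $S$ into $\lfloor|S|/3\rfloor$ triples that are consecutive in the cyclic order of $S$.

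**Step 1: live triples.** A triple is *spoiled* once one of its members has come within $M/2$ of another member of $S$. It is *live* as long as it is unspoiled and none of its members has retired since time $t$. Let $\Lambda_s$ be the number of live triples at time $s$.

Let $q=(1-\varepsilon)/\varepsilon<1$. Since $\mathbb Eq^{\mu\xi}\le1$ for $\mu\in[0,1]$, inequality (2) shows that $q^{|x_i-x_j|}$ is a supermartingale. So two agents at distance $D\ge M$ ever come within $M/2$ with probability at most $q^{D/2}$. At time $t$, a disc of radius $jM$ contains $O(j^2)$ members of $S$. For large $M$, a given triple is therefore spoiled with probability at most $1/4$.

The members of live triples keep their cyclic order. Indeed, let $B(o,\kappa d_s)\subset H_s$, and note that $d_s\ge M/2$. When parametrized by the polar angle about $o$, the boundary of $H_s$ has speed at most $d_s/\kappa$. So the polar angles of these agents differ by at least $\kappa M/(2d_s)$. A jump changes a polar angle by at most $2/(\kappa d_s)$, and $o$ is still interior after the step. For large $M$ the order is preserved.

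Write a live triple as $x_1,x_2,x_3$, in counterclockwise order, and define:

- $\ell=\min\{|x_1-x_2|,|x_2-x_3|\}$, which is at least $M/2$;
- $y$, the distance from $x_2$ to the segment $[x_1,x_3]$;
- $\delta$, the angle through which the outward normal turns from $n_1$ to $n_3$ along the boundary.

The boundary arcs of the live triples are disjoint, and $d_s\le4L$ for $s\le t+\tau$. Summing over the live triples gives
$$\sum\delta\le2\pi,\qquad\sum\ell\le4\pi L. \tag{8}$$
If $\delta\le1$, the outward normals of the chords $x_1x_2$ and $x_2x_3$ lie between $n_1$ and $n_3$. With primes denoting values after one step, this yields
$$y\le\delta\ell,\qquad|\ell'-\ell|\le2\delta+2/\ell. \tag{9}$$
Both inequalities are trivial if $\delta>1$.

**Step 2: a bounded function with positive drift.** Fix a smooth even function $\psi$ that is nondecreasing on $[0,\infty)$, equals $z^2$ for $|z|\le1$, and is constant for $|z|\ge2$. Assign to a triple the numbers
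$$\lambda=10+\beta\min\{\ell,L\beta\},\qquad g=\lambda^2\psi(y/\lambda).$$
As a function of $(y,\lambda)$, $g$ has first derivatives $O(\lambda)$, and $\partial_y^2g=O(1)$. Also $\partial_yg\ge0$ for $y\ge0$, and
$$0\le g\le C(1+\beta_0^4\tau). \tag{10}$$
The constants in this step do not depend on $M$ or $\beta_0$.

By (9), the change in $\lambda$ during one step changes $g$ by at most $C\lambda\beta(\delta+1/\ell)$. It remains to consider the change in $y$ with $\lambda$ held fixed. If $y\ge2\lambda+2$, this has no effect on $g$.

Suppose $y<2\lambda+2$. For large $M$ and small $\beta_0$ this implies $y\le\ell/10$. The point of $[x_1,x_3]$ nearest to $x_2$ is then not an endpoint, either before or after the step. Write
$$x_2=(1-\theta)x_1+\theta x_3+yu,\qquad \Delta=\xi_2n_2-(1-\theta)\xi_1n_1-\theta\xi_3n_3,$$
where $0<\theta<1$ and $u$ is a unit normal to the segment. The new normal $u'$ satisfies $|u'-u|\le4/\ell$. Hence $y'=|\tilde y|$, where
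$$\tilde y=\langle yu+\Delta,u'\rangle=y+\langle\Delta,u\rangle+O(1/\ell).$$

The vector $n_2$ is an outward normal of the triangle $x_1x_2x_3$ at $x_2$. The other two angles of this triangle have sines at most $y/\ell$. Thus $\langle n_2,u\rangle\ge1-y^2/\ell^2$. Since the coins are independent, for large $M$ we obtain
$$|\tilde y-y|\le3,\qquad\mathbb E_s(\tilde y-y)\ge-C\Big(\frac{\lambda^2}{\ell^2}+\frac1\ell\Big),\qquad\mathbb E_s(\tilde y-y)^2\ge c_1:=\frac{1-v^2}4 .$$
If $y\le\lambda-3$, the function $g$ is exactly quadratic between $y$ and $\tilde y$. Taylor's formula therefore gives, in all cases,
$$\mathbb E_s(g'-g)\ge c_1-C\,\mathbf 1_{\{y>\lambda-3\}}-C\Big(\frac\lambda\ell+\frac{\lambda^3}{\ell^2}+\lambda\beta\delta\Big).$$
The error terms are controlled by
$$\frac\lambda\ell\le\frac{20}M+\beta_0,\qquad\frac{\lambda^3}{\ell^2}\le C(M^{-2}+\beta_0^4),\qquad\lambda\beta^2\le10\beta_0^2+\beta_0^4 .$$
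By (9), $y>\lambda-3$ is possible only if $\delta>\beta$ or $\ell>L\beta$. So for large $M$ and small $\beta_0$,
$$\mathbb E_s(g'-g)\ge\frac{c_1}2-C\frac\delta\beta-C\frac\ell{L\beta}. \tag{11}$$

**Step 3: counting.** Sum (11) over $t\le s<t+\tau$ and over the triples that are live at time $s$. For each triple the increments of $g$ telescope. Using (8), (10) and the monotonicity of $\Lambda_s$, we get
$$\tfrac12c_1\tau\,\mathbb E_t\Lambda_{t+\tau}\le C\tau/\beta+C(1+\beta_0^4\tau)\Lambda_t .$$
For small $\beta_0$ and large $\tau_0$, this gives $\mathbb E_t\Lambda_{t+\tau}\le\Lambda_t/4+C/\beta$. In expectation at most $\Lambda_t/4$ triples are spoiled. So in expectation at least $\Lambda_t/2-C/\beta$ triples suffer a retirement. Since $\Lambda_t\ge k_t/(6n_*)-1$, the lemma follows. ∎

**Lemma 5.** *There is $C_0=C_0(\varepsilon)$ such that*
$$a(t)\le C(d_0+t)^{1/2}\,t^{-1/4}\qquad\text{for all }t\ge C_0\log N_* .$$

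*Proof.* Fix $t$, and put $L=d_0+t$ and $f(\tau)=L^{1/2}\tau^{-1/4}$. With $c_0$ from (4), define
$$\bar a(s)=\max\Big\{N_*e^{-c_0s/2},\ \max_{j\le s}a(j)e^{-c_0(s-j)/2}\Big\}.$$
Let $\tau_0\le\tau\le w$ and $s+2w\le t$. Sum Lemma 4 over the starting times $s,\dots,s+w$. Each retirement is counted at most $\tau$ times, so (3) gives
$$\sum_{j=s}^{s+w}\mathbb Ek_j\le C\tau\,a(s)+Cwf(\tau).$$
Summing (4) over the times $s+1,\dots,s+w$ gives
$$w\,a(s+w)\le C\bar a(s)+C\sum_{j=s}^{s+w}\mathbb Ek_j .$$
Finally, $\bar a(s+2w)\le\max\{a(s+w),\,e^{-c_0w/2}\bar a(s)\}$, because $a$ is nonincreasing. Taking $w=C_1\tau$ for a large integer $C_1$, we conclude that
$$\bar a(s+2C_1\tau)\le\tfrac12\bar a(s)+Cf(\tau). \tag{12}$$

Start from $\bar a(0)=N_*$ and apply (12) $\lceil\log_2N_*\rceil$ times with $\tau=\tau_0$. For large $C_0$ this uses at most $t/2$ steps, and it brings $\bar a$ below $C'f(\tau_0)$.

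Now apply (12) with $\tau=2\tau_0,4\tau_0,\dots$, for as long as the total time is at most $t$. Since $f(\tau/2)/2=2^{-3/4}f(\tau)$, the bound $\bar a\le C'f(\tau)$ is preserved if $C'$ is large enough. The last value of $\tau$ is at least $ct$, so $a(t)\le Cf(t)$. ∎

**Theorem 2.** *For $1/2<\varepsilon<1$ and every generic initial constellation,*
$$\mathbb EK\le C(d_0+\log N)^{1/4}.$$

*Proof.* Let $\zeta$ be the first time the hull is not thick. Lemma 5, with $t=\lceil d_0+C_0\log N\rceil$, gives
$$\mathbb E[K;\ \text{all hulls are thick}]\le C(d_0+\log N)^{1/4}.$$
Let $T_0=\lceil d_0\rceil$, and let $T$ be the least integer $\ge T_0$ from which all hulls are thick. If $T=s>T_0$, then $H_{s-1}$ is not thick. Apply Lemma 1, and then the last display to the process restarted at the fixed time $s$. This gives
$$\mathbb EK\le C\sum_{s\ge T_0}e^{-c(s-T_0)}(3s+\log N)^{1/4}\le C(d_0+\log N)^{1/4}.\qquad∎$$

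### 4.3 A matching lower bound for round societies

By Theorem 1, the perimeter of $H_t$ divided by $vt$ tends to $2K\sin(\pi/K)$. We bound $K$ from below by showing that this limit is close to $2\pi$.

**Lemma 6.** *Let $r\ge9$. Suppose that $B(r-\sqrt r)\subset H_0\subset B(r)$, and that at most $e^{10\sqrt r}$ agents start outside $B(r-3\sqrt r)$. Then $\mathbb EK^{-2}\le Cr^{-1/2}$.*

*Proof.* We may assume that $r$ is large.

**Step 1: the deep agents do not matter.** Let $\zeta$ be the first time $H_t$ is not thick or does not contain $B(r-2\sqrt r)$. The inclusion holds surely for $t\le\sqrt r$. For later times, apply Lemma 2(a) to $\lceil r\rceil$ points of $H_0$ whose hull contains this disc. The inclusion implies thickness when $t\le2r$, because then $d_t\le6r$ and $\kappa\le1/12$. For $t>2r$, use Lemma 1. Altogether,
$$\mathbb P(\zeta<\infty)\le Cre^{-c\sqrt r}. \tag{13}$$
For this $\zeta$ we can take $N_*=e^{10\sqrt r}$. Put $s_0=\lceil10C_0\sqrt r\rceil$. Lemma 5 and the monotonicity of $a$ give
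$$a(s)\le C\tilde a(s)\quad(s\ge s_0),\qquad\text{where }\tilde a(s)=r^{1/2}\min\{s,r\}^{-1/4}.$$

**Step 2: few agents are far ahead.** Let $r_t=r+s_0+vt$ and $z_i(t)=(|x_i(t)|-r_t)_+$. Then $z_i(t)=0$ for $t\le s_0$. For an active agent,
$$|x_i+\xi_in_i|\le|x_i|+v+(\xi_i-v)\Big\langle n_i,\frac{x_i}{|x_i|}\Big\rangle+\frac1{2|x_i|}.$$
Let $M_i$ be the martingale obtained by summing the third term on the right over the active times of $p_i$. Put $M_i^*(s)=\max_{s\le t\le2s}|M_i(t)-M_i(s)|$. Doob's inequality gives $\sum_i\mathbb EM_i^*(s)^2\le4s\,a(s)$.

Let $s\le t\le2s$ and $t<\zeta$. Consider the last time $j\in[s,t]$, if any, at which $|x_i(j)|\le r_j$. Since $s/r_s\le1/v$, we find
$$z_i(t)\le z_i(s)+C+2M_i^*(s).$$
Iterate this over the scales $s=2^js_0\le t$ and use Minkowski's inequality. For $t\ge s_0$,
$$\Big(\mathbb E\sum_{i\text{ active at }t}z_i(t)^2\Big)^{1/2}\le C\sum_{s=2^js_0\le t}\big(s\tilde a(s)\big)^{1/2}\le C\big(t\tilde a(t)\big)^{1/2}.$$
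By Hölder's inequality,
$$\mathbb E\sum_{i\text{ active at }t}z_i(t)^{3/2}\le Ct^{3/4}\tilde a(t)\le Cr^{1/4}r_t^{3/4}. \tag{14}$$

**Step 3: the perimeter.** Let $P_t$ be the perimeter of $H_t$. Put $w_i=2\sin(\alpha_i/2)$ and $W_t=\sum_iw_i$. The integral of $u$ over the unit normals at $x_i$ is $w_in_i$. So Cauchy's formula $P_t=\int_{|u|=1}h_t(u)\,du$ gives
$$P_t=\sum_iw_i\langle n_i,x_i\rangle,\qquad P_{t+1}\ge P_t+\sum_iw_i\xi_i .$$
Define $D_t=2\pi-P_t/r_t$ and $\Gamma_t=2\pi-W_t$. Then $|D_t|\le C$, $D_0\le Cr^{-1/2}$, and
$$\mathbb E_tD_{t+1}\le D_t+\frac v{r_{t+1}}(\Gamma_t-D_t). \tag{15}$$
Moreover,
$$\Gamma_t=\sum_i(\alpha_i-w_i)\ge\frac1{24}\sum_iw_i^3,\qquad\Gamma_t-D_t=\frac{P_t}{r_t}-W_t\le\sum_iw_i\frac{z_i}{r_t}.$$

Put $\theta_t=\frac12(r/r_t)^{1/2}$. We use the elementary inequality $wz\le\theta w^3+\theta^{-1/2}z^{3/2}$ with $\theta=\theta_t/24$. For $t<\zeta$ it gives
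$$\Gamma_t-D_t\le\theta_t\Gamma_t+G_t,\qquad G_t=C\theta_t^{-1/2}\sum_{i\text{ active at }t}(z_i/r_t)^{3/2}.$$
By (14), $\mathbb EG_t\le Cr_t^{-1/2}$. Rearranging and substituting in (15), we get for $t<\zeta$
$$\mathbb E_tD_{t+1}\le(1+\eta_t)D_t+\frac{2G_t}{r_t},\qquad\eta_t=\frac{v\theta_t}{(1-\theta_t)r_{t+1}}.$$
The products $\Pi_t=\prod_{s<t}(1+\eta_s)$ lie between $1$ and $C$. Therefore
$$\mathbb E\,\frac{D_{t\wedge\zeta}}{\Pi_{t\wedge\zeta}}\le D_0+C\sum_{s\ge0}r_s^{-3/2}\le Cr^{-1/2}.$$
By Theorem 1, $D_t\to2\pi-2K\sin(\pi/K)\ge cK^{-2}$. Bounded convergence and (13) finish the proof. ∎

A very dense society does not satisfy the hypothesis of Lemma 6 at time $0$. We show that it does so after an initial phase of logarithmic length.

**Theorem 3.** *Let $1/2<\varepsilon<1$ and $1\le R\le N$. Let the initial opinions be independent and uniform in $B(R)$, and put $L=R+\log N$. Then*
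$$cL^{1/4}\le\mathbb EK\le CL^{1/4},$$
*and for every $\lambda\ge1$,*
$$\mathbb P\big(\lambda^{-1}L^{1/4}\le K\le\lambda L^{1/4}\big)\ge1-C/\lambda .$$

*Proof.* By Theorem 2 and the inequalities of Jensen and Markov, it suffices to prove $\mathbb EK^{-2}\le CL^{-1/2}$. We may assume that $N$ is large, and we may discard events of probability $O(1/L)$.

Let $\eta=C_2(\log N/N)^{2/3}$. One can choose $O(\eta^{-1/2})$ caps of $B(R)$, of height $\eta R/2$, so that every cap of height $\eta R$ contains one of them. Each chosen cap has relative area at least $c\eta^{3/2}$. For large $C_2$, a union bound shows that
$$H_0\supset B((1-\eta)R) \tag{16}$$
with probability at least $1-1/N$. Assume (16).

If $\log N\le10\sqrt R$, then $L\le11R$ and $\eta\le N^{-1/2}\le R^{-1/2}$. Lemma 6 applies with $r=R$, and we are done.

Otherwise $L\le\log^2N$. Let $t_1$ be the largest integer with $\varepsilon^{t_1}\ge L^4\sqrt\eta$. Since $1/2<\varepsilon<1$, we have $\frac25\log N\le t_1\le C\log N$. Put $\rho_t=R+t$ and $r=\rho_{t_1}$. Then $cL\le r\le CL$ and $H_t\subset B(\rho_t)$. We verify the hypotheses of Lemma 6 at time $t_1$.

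**Step 1: the hull stays round.** Let $S$ consist of the initial extremists whose first $t_1$ coins are all $+1$. As noted in Section 2, these agents remain extremists through time $t_1$.

By (16), all initial exterior angles are at most $C\sqrt\eta$. Divide the circle of directions into $\lceil L^3\rceil$ equal arcs. Each arc meets the normal cones of at least $cL^{-3}\eta^{-1/2}$ initial extremists. So, except with probability $CL^3e^{-cL}$, each arc meets the normal cone of a member of $S$. Assume this too.

Put $y_i=x_i(t)/\rho_t$, so that $|y_i|\le1$, and define
$$Q_t=\max_{|u|=1}\ \min_{i\in S}\ 2\big(1-\langle y_i,u\rangle\big).$$
We use the identity $2(1-\langle y,u\rangle)=|y-u|^2+1-|y|^2$. At time $0$, every $u$ is within $CL^{-3}$ of an outward normal $u'$ at some $i\in S$. By (16), both $|y_i-u'|^2$ and $1-|y_i|^2$ are at most $2\eta$. Hence $Q_0\le CL^{-6}$.

Now let $t<t_1$, fix $u$, and let $i\in S$ attain the minimum. Then $|y_i-u|^2\le Q_t$. Also $|y_i-n_i|^2\le Q_t$, because $p_i$ is the agent farthest in the direction $n_i$. So $|n_i-u|^2\le4Q_t$. The next value of $y_i$ is $y_i+(n_i-y_i)/\rho_{t+1}$, and therefore
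$$Q_{t+1}\le(1+3/\rho_{t+1})\,Q_t .$$
It follows that $Q_t\le(r/R)^3Q_0\le CL^{-3}$, and so
$$H_t\supset B(\rho_t-\tfrac12)\qquad(0\le t\le t_1). \tag{17}$$

**Step 2: few agents remain near the boundary.** If $N\le e^{10\sqrt r}$ there is nothing to check. Otherwise $t_1\ge4\sqrt r$.

An agent that rests or jumps inward at a time $s<t_1$ ends that step in $B(\rho_s)$. For an inward jump this holds because (17) gives $\langle x_i,n_i\rangle\ge1/2$, so that $|x_i-n_i|\le|x_i|$. By (17), such an agent is then interior through time $t_1$.

So an agent outside $B(r-3\sqrt r)$ at time $t_1$ was an initial extremist and jumped outward at every time $s\le t_1-3\sqrt r$. Initial extremists lie in an annulus of relative area at most $2\eta$. The expected number of agents that start in this annulus and have these coins is at most
$$2\eta N\,\varepsilon^{t_1-3\sqrt r}\le CL^4\eta^{3/2}N\,2^{3\sqrt r}\le CL^5\,2^{3\sqrt r}.$$
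By Markov's inequality, their number exceeds $e^{10\sqrt r}$ with probability $O(1/L)$. Lemma 6, applied at time $t_1$, completes the proof. ∎

### 4.4 On generic initial positions

Some assumption on the initial constellation is needed, since a collinear society stays collinear. Ours excludes only a null set.

**Lemma 7.** *Lebesgue-almost every constellation in $\mathbb R^{2N}$ is generic.*

*Proof.* Fix the coins for one step. On the open set of constellations with no three agents collinear, the step is a smooth map $F(x)=x+f(x)$, where $f(\lambda x)=f(x)$ for $\lambda>0$. Thus
$$\det DF(\lambda x)=\det\big(I+\lambda^{-1}Df(x)\big).$$
This is a polynomial in $1/\lambda$ with constant term $1$. So the critical set of $F$ meets each ray in finitely many points, and is null. Elsewhere $F$ is a local diffeomorphism, so preimages of null sets are null. The constellations containing a collinear triple form a null set, and there are only countably many finite sequences of coins. ∎

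## 5 Concluding remarks

For $1/2<\varepsilon<1$, a generic planar society of erratic extremists splits into agents who stop changing their minds and $K$ runaways. The runaways divide the directions of opinion space equally among themselves, although each uses only the bearings of the others. Their number is controlled by the occasional inward jumps. For a uniform sample from the unit disc, the mean of $K$ has order $N^{1/3}$ when $\varepsilon=1$, but only $(\log N)^{1/4}$ for every fixed $\varepsilon\in(1/2,1)$.

Several questions remain open. We have not shown that $K/(R+\log N)^{1/4}$ converges, nor tracked how the constants depend on $\varepsilon$. Our lower bound uses roundness, and a sample from a square may produce far fewer runaways. Finally, the burial estimates of Section 3 need a positive drift, so they say nothing about the balanced case $\varepsilon=1/2$.
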